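# No-gap second-order conditions for semilinear elliptic control problems with a pointwise constraint on the gradient of the state and a regular active set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quadratic growth is characterized by an explicit second order condition for distributed control problems governed by a semilinear elliptic Neumann problem in any dimension $N\ge2$. The problems have a Tikhonov term, bounds on the control and a pointwise, possibly nonconvex, constraint on the gradient of the state. We assume a Slater-type condition and an adjoint state in $W^{1,p}$ with $p>N$. We also assume that the active set avoids the boundary and the active control bounds, and that both it and its strongly active part consist of Lipschitz regions and nondegenerate hypersurfaces. The regions contribute only the Hessian of the Lagrangian, whereas the hypersurfaces contribute an additional curvature integral. Two examples show that neither this integral nor the Lipschitz assumption can be omitted.

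**Keywords:** optimal control, no-gap second order conditions, semilinear elliptic PDE, pointwise gradient constraints, curvature term.

## 1 Introduction

Casas, Fernández and Mateos [6] obtained necessary and sufficient second order conditions for elliptic control problems with finitely many integral constraints on the gradient of the state. The gap between the two conditions was narrowed in [7]. Here the gradient is constrained at every point. For such problems the first order conditions are due to Casas and Fernández [5], and discretizations are studied in [9] and [14]. Sufficient second order conditions for pointwise constraints on the state itself can be found in [4]. Christof and Wachsmuth [8] characterize quadratic growth in an abstract setting through a curvature functional, which has to be computed for each constraint. We know of no such computation, and of no explicit no-gap condition, for a pointwise gradient constraint with a distributed $L^2$ control cost.

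There are two difficulties. The multiplier $\bar\mu$ is a measure, so it is not clear that the Hessian of the Lagrangian is defined on $L^2(\Omega)$. Moreover, the linearized constraint is a transport operator $T$ acting on $H^2(\Omega)$, where the usual truncation of critical directions is not available.

Under the regularity assumptions **(A1)** and **(A2)** below, we prove that quadratic growth holds at a stationary control if and only if

$$\mathcal H(h)+\int_\Sigma\frac{|\partial_\nu Tz_h|^2}{\partial_\nu^2\gamma}\,d\bar\mu>0\qquad\text{for every critical direction }h\ne0 .$$

Here $\mathcal H$ is the Hessian of the Lagrangian, $z_h$ is the linearized state, $\gamma$ is the slack of the constraint and $\Sigma$ is the part of the active set formed by hypersurfaces. The same inequality with $\ge$ is necessary for local optimality.

The integral is an instance of the envelope-like effect of Kawasaki [13]. Quotients of this form are known in semi-infinite programming [2, Section 5.4] and at touch points of state constrained ordinary differential equations [1]. There the constraint is twice differentiable in the running variable. In our problem $Tz_h$ is only in $H^1$, and its normal derivative exists because $\Sigma$ is characteristic for $T$. The main tools are the commutator lemma of Friedrichs [11] and a Sobolev version of the classical solvability of non-trapping vector fields, cf. [10]. The final passage from curvature estimates to optimality conditions follows the scheme of [2] and [8].

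Section 2 deals with the state equation. In Section 3 we invert $T$ and deduce a trace inequality for the multiplier. Section 4 contains the approximation of critical directions. The optimality conditions are proved in Section 5, and the examples are given in Section 6.

We now formulate the problem. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ be uniformly elliptic, with $a_{ij}\in C^2(\bar\Omega)$. Given constants $\kappa>0$ and $-\infty\le u_a<u_b\le+\infty$, put $U_{ad}=\{u\in L^\infty(\Omega):u_a\le u\le u_b\}$ and consider

$$\textbf{(P)}\quad\begin{cases}\text{Minimize }\displaystyle J(u)=\int_\Omega L(x,y_u)\,dx+\frac\kappa2\int_\Omega u^2\,dx,\\[2mm] u\in U_{ad},\qquad g(x,\nabla y_u(x))\le0\quad\forall x\in\bar\Omega,\end{cases}$$

where

$$Ay_u=f(x,y_u)+u\ \text{ in }\Omega,\qquad\partial_{\nu_A}y_u=0\ \text{ on }\Gamma. \tag{1}$$

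The data satisfy the following conditions.

- $f\in C^2(\bar\Omega\times\mathbb R)$ and $f_y\le-c_0<0$.
- $L$ is measurable in $x$ and of class $C^2$ in $y$. For $y$ in bounded sets, $L$, $L_y$ and $L_{yy}$ are bounded, and $L_{yy}$ is continuous in $y$ uniformly in $x$.
- $g=g(x,\eta)$ belongs to $C^3(\bar\Omega\times\mathbb R^N)$.
- Either $u_a$ and $u_b$ are finite, or the set $\{g\le0\}$ is bounded.

The model constraint is $|\nabla y_u|\le\delta$.

**Remark 1** *Assumptions* **(A1)** *and* **(A2)** *concern the stationary point, like the assumptions on junction points in* [1]. *We do not derive them from the data; see* [3] *for the regularity question. In particular, constraints that are active on $\Gamma$ are not covered.*

## 2 State equation

Let $Y_q=\{z\in W^{2,q}(\Omega):\partial_{\nu_A}z=0\}$. The next result is classical; see [6, Theorem 1] for the argument and [12, Section 2.4] for the $W^{2,q}$ estimates.

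**Proposition 1** *Let $2\le q<\infty$. For every $u\in L^\infty(\Omega)$, problem* (1) *has a unique bounded solution $y_u$. The mapping $u\mapsto y_u$ is of class $C^2$ from $L^\infty(\Omega)$ to $Y_q$ and is bounded on bounded sets. If $\bar y=y_{\bar u}$, then $\mathcal A=A-f_y(\cdot,\bar y)$ is an isomorphism from $Y_q$ onto $L^q(\Omega)$.*

From now on $\bar u$ is a fixed feasible control, and $z_h=\mathcal A^{-1}h$ for $h\in L^2(\Omega)$. Derivatives of $f$ and $L$ written without arguments are evaluated at $(x,\bar y(x))$. By our last condition on the data, the gradients of all feasible states are uniformly bounded.

**Lemma 1** *If $u_k$ is feasible and $u_k\to\bar u$ in $L^2(\Omega)$, then $y_{u_k}\to\bar y$ uniformly and*
$$\|y_{u_k}-\bar y-z_{u_k-\bar u}\|_{H^2(\Omega)}=o(\|u_k-\bar u\|_{L^2(\Omega)}).$$

*Proof.* Let $w_k=y_{u_k}-\bar y$. Monotonicity gives $\|w_k\|_{H^1}\le C\|u_k-\bar u\|_{L^2}$. Since $\nabla w_k$ is uniformly bounded, $w_k\to0$ uniformly. Finally $|\mathcal A(w_k-z_{u_k-\bar u})|\le Cw_k^2$, and Proposition 1 applies with $q=2$. □

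## 3 The multiplier and the cost functional

We write

$$\gamma=-g(\cdot,\nabla\bar y),\qquad b=g_\eta(\cdot,\nabla\bar y),\qquad M=g_{\eta\eta}(\cdot,\nabla\bar y),\qquad Tz=b\cdot\nabla z .$$

The active set is $K=\{x\in\bar\Omega:\gamma(x)=0\}$. Local solutions are understood in the sense of $L^\infty(\Omega)$. The multiplier rule for constraints in $C(\bar\Omega)$ gives the following known result; see [5] and [2, Section 3.1].

**Theorem 1** *Let $\bar u$ be a local solution of* **(P)**, *and suppose that $Tz_{u_0-\bar u}<0$ on $K$ for some $u_0\in U_{ad}$. Then there exist a finite measure $\bar\mu\ge0$ supported in $K$ and a function $\bar\varphi$, belonging to $L^r(\Omega)$ for all $r<N/(N-1)$, such that*

$$\int_\Omega\bar\varphi\,\mathcal Az\,dx=\int_\Omega L_yz\,dx+\int_KTz\,d\bar\mu\qquad\forall z\in Y_q,\ q>N, \tag{2}$$

$$\int_\Omega d\,(u-\bar u)\,dx\ge0\quad\forall u\in U_{ad},\qquad\text{where }d=\bar\varphi+\kappa\bar u. \tag{3}$$

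In the sequel $\bar u$ is only assumed to be *stationary*: it is feasible, and such a pair $(\bar\varphi,\bar\mu)$ is given. By (3), $\bar u$ is the pointwise projection of $-\bar\varphi/\kappa$ onto $[u_a,u_b]$. Our first assumption is the following.

**(A1)** $K\subset\Omega$, and $\bar\varphi\in W^{1,p}(\Omega)$ for some $p\in(N,\infty)$. On $K$ we have $u_a<\bar u<u_b$ and $T\vartheta>0$ for some $\vartheta\in C^\infty(\mathbb R^N)$.

Then $\bar u\in W^{1,p}(\Omega)\subset C(\bar\Omega)$. Interior regularity gives $\bar y\in W^{3,p}_{loc}(\Omega)$, so $b\in W^{2,p}_{loc}(\Omega)\subset C^1(\Omega)$. We fix an open set $U$ with $K\subset U\Subset\Omega$ such that the strict inequalities of **(A1)** hold on $\bar U$. In particular $d=0$ in $U$.

**Remark 2** *The condition on $\bar\varphi$ holds if $\bar\mu$ has a density in $L^p(\Omega)$, by* [6, Proposition 1]. *It also holds for some singular multipliers, as in Example 1. A function $\vartheta$ exists under the Slater condition of Theorem 1. It always exists for the constraint $|\nabla y|^2\le\delta^2$ with $\delta>0$: take a smooth approximation of $\bar y$.*

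**Lemma 2** *Assume* **(A1)**. *There exist an open set $U_0$ with $K\subset U_0\subset U$ and a linear operator $S$, bounded on each of the spaces $W^{1,p'}(\Omega)$, $H^2(\Omega)$ and $W^{2,p}(\Omega)$, such that $S\psi$ has compact support in $U$ and $TS\psi=\psi$ in $U_0$.*

*Proof.* Take $\chi\in C_c^\infty(U)$ equal to $1$ on an open set $U_0\supset K$. Put $B=\chi b/T\vartheta\in W^{2,p}(\mathbb R^N)^N$, and let $X_s$ be the flow of $B$. For $\lambda>0$, the function

$$v=\mathcal R\phi=\int_0^\infty e^{-\lambda s}\,\phi\circ X_{-s}\,ds$$

solves $B\cdot\nabla v+\lambda v=\phi$.

Suppose first that $B$ and $\phi$ are in $C_c^\infty$ and $\lambda>3\|DB\|_{L^\infty}$. Then $v\in C^3_c$. Multiplying the equation by $|v|^{q-2}v$ we get

$$(\lambda-\|\operatorname{div}B\|_{L^\infty})\|v\|_{L^q}\le\|\phi\|_{L^q}.$$

The derivatives of $v$ solve the same equation with additional terms. These are of the form $DB\,Dv$ at first order, and $DB\,D^2v$ and $D^2B\,Dv$ at second order. Since $p>N$,

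$$\|D^2B\,Dv\|_{L^q}\le C\|D^2B\|_{L^p}\|v\|_{W^{2,q}}\qquad\text{for }q\in\{2,p\}.$$

Hence $\mathcal R$ has norm at most $1$ in each of the three spaces, once $\lambda$ is large in terms of $\|B\|_{W^{2,p}}$. These bounds extend to the given $B$ by mollification, because the flows converge uniformly on bounded time intervals.

Now set $S\psi=\chi e^{\lambda\vartheta}\,\mathcal R(\chi e^{-\lambda\vartheta}\psi/T\vartheta)$. Functions in $W^{2,p}$ are multipliers of the three spaces, so $S$ is bounded. In $U_0$ we have $B\cdot\nabla\vartheta=1$, and therefore $B\cdot\nabla S\psi=\psi/T\vartheta$. □

**Lemma 3** *Assume* **(A1)**. *Then*

$$\Big|\int_K\psi\,d\bar\mu\Big|\le C\|\psi\|_{W^{1,p'}(\Omega)}\qquad\forall\psi\in C^\infty(\bar\Omega), \tag{4}$$

*and restriction to $K$ extends to a compact operator from $H^1(\Omega)$ to $L^2(\bar\mu)$.*

*Proof.* To obtain (4), take $z=S\psi$ in (2) and integrate by parts once. With $\psi=v^2$ it follows that

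$$\|v\|^2_{L^2(\bar\mu)}\le C\|v\|_{H^1(\Omega)}\|v\|_{L^{2p/(p-2)}(\Omega)}.$$

The embedding $H^1(\Omega)\subset L^{2p/(p-2)}(\Omega)$ is compact because $p>N$. □

Consequently the Hessian of the Lagrangian,

$$\mathcal H(h)=\int_\Omega\big[(L_{yy}+\bar\varphi f_{yy})z_h^2+\kappa h^2\big]dx+\int_K\nabla z_h\cdot M\nabla z_h\,d\bar\mu, \tag{5}$$

is a continuous quadratic form on $L^2(\Omega)$. The *critical cone* $C_{\bar u}$ consists of all $h\in L^2(\Omega)$ such that

$$h\ge0\ \text{ where }\bar u=u_a,\qquad h\le0\ \text{ where }\bar u=u_b,\qquad d\,h=0, \tag{6}$$

$$Tz_h\le0\ \text{ Lebesgue-a.e. in }K,\qquad Tz_h=0\quad\bar\mu\text{-a.e.} \tag{7}$$

**Lemma 4** *Assume* **(A1)**. *Let $u\in L^\infty(\Omega)$ and $w=y_u-\bar y$. As $\|w\|_{L^\infty}\to0$,*

$$\begin{aligned}J(u)-J(\bar u)={}&\int_\Omega d\,(u-\bar u)\,dx-\int_KTw\,d\bar\mu\\&+\frac12\int_\Omega\big[(L_{yy}+\bar\varphi f_{yy})w^2+\kappa(u-\bar u)^2\big]dx+o(\|w\|_{L^2}^2).\end{aligned} \tag{8}$$

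*Proof.* Expand $L$ to second order and eliminate $\int L_yw$ by means of (2). Then insert $\mathcal Aw=u-\bar u+\frac12f_{yy}w^2+o(w^2)$, and recall that $\bar\varphi$ is bounded. □

## 4 The active set and the critical directions

Assumption **(A1)** restricts the sets that can carry the multiplier. By (4), $\bar\mu(B_r)\le Cr^{N-1-N/p}$ for all small balls, and this exponent exceeds $N-2$. So $\bar\mu$ vanishes on submanifolds of codimension two or more.

Next suppose that, in some open set, $\bar\mu=m\,d\sigma$, where $d\sigma$ is the surface measure of a regular $C^2$ level set $\{\rho=0\}$. Test (2) with $z=\varepsilon\psi\,\phi(\rho/\varepsilon)$, where $\psi$ is a test function, $\phi\in C_c^\infty(\mathbb R)$, $\phi(0)=0$ and $\phi'(0)=1$. These functions tend to $0$ in $W^{1,p'}$, so $m\,T\rho=0$. Thus the only submanifolds that can carry a multiplier with positive density are open regions and hypersurfaces tangent to $b$. We allow both.

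**(A2)** $K$ is the union of two disjoint compact sets $\bar D$ and $\bar\Sigma$, either of which may be empty, with the following properties.

(a) $D$ is open with Lipschitz boundary. There is an open set $D_+\subset D$ with Lipschitz boundary such that $\bar\mu(\bar D\setminus\bar D_+)=0$ and every $\bar\mu$-null subset of $D_+$ is Lebesgue-null. Near each common boundary point, $D$ and $D_+$ are Lipschitz epigraphs in the same coordinates.

(b) There is a $C^3$ function $\rho$ near $\bar\Sigma$, with $\nabla\rho\ne0$, such that $\Sigma$ is a relatively open subset of $\{\rho=0\}$ with Lipschitz, possibly empty, relative boundary $\partial\Sigma$. The function $\gamma$ is of class $C^2$ near $\Sigma$, and

$$\rho^2+(T\rho)^2\le C\gamma\qquad\text{near }\bar\Sigma. \tag{9}$$

On $\bar\Sigma$ we have $\bar\mu=m\,d\sigma$, with $m$ continuous and positive in $\Sigma$. Near $\partial\Sigma$, the quotient $m/\partial_\nu^2\gamma$ lies between two positive multiples of $\operatorname{dist}(\cdot,\partial\Sigma)^\ell$ for some $\ell\ge0$.

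Here $\nu=\nabla\rho/|\nabla\rho|$. By (9), $\partial_\nu^2\gamma\ge c>0$ on $\Sigma$. In view of the tangency proved above, (9) holds whenever $\gamma\ge c\operatorname{dist}(\cdot,K)^2$ near $\bar\Sigma$. Strict complementarity in $D$ is the case $D_+=D$, which is not required.

For smooth $z$ we have on $\Sigma$

$$\partial_\nu Tz=\partial_\nu b\cdot\nabla z+\sum_{i=1}^N\nu_i\;b\cdot\nabla(\partial_iz). \tag{10}$$

Since $b$ is of class $C^1$ and tangent to $\Sigma$, the last term is a tangential derivative of the trace of $\nabla z$. Therefore (10) defines a distribution on $\Sigma$ that depends continuously on $z\in H^2(\Omega)$. For $h\in C_{\bar u}$ we put

$$\mathcal E(h)=\int_\Sigma\frac{|\partial_\nu Tz_h|^2}{\partial_\nu^2\gamma}\,m\,d\sigma \tag{11}$$

if this distribution is a locally integrable function, and $\mathcal E(h)=+\infty$ otherwise. If $\Sigma=\emptyset$, then $\mathcal E=0$.

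Near $\bar\Sigma$ we use $C^3$ charts $(x',x_N)$ with $x_N=\rho$. In such a chart the operator is again written $T=b\cdot\nabla=T'+b_N\partial_N$. Here $b\in W^{2,p}$, $T'=b'\cdot\nabla'$, and $b_N=T\rho$ vanishes on $\Sigma$. If $Tz=0$ on $\Sigma$, then

$$\partial_NTz=\partial_Nb\cdot\nabla z+b'\cdot\nabla'(\partial_Nz)=|\nabla\rho|^{-1}\partial_\nu Tz,\qquad\partial_N^2\gamma=|\nabla\rho|^{-2}\partial_\nu^2\gamma. \tag{12}$$

So the quotient in (11) may be computed in the chart.

Given $j\in C_c^\infty(\mathbb R^N)$ with $j\ge0$ and $\int j=1$, let $I_\varepsilon v(x)=\int j(\xi)v(x+\varepsilon\xi)\,d\xi$. The support of $j$ need not contain the origin. We denote by $I'_\varepsilon$ the analogous operator in the variables $x'$, and by $[\cdot,\cdot]$ the commutator.

**Lemma 5** *Assume* **(A1)**. *If $v\in H^2$ has compact support in $U$, then $[T,I_\varepsilon]v\to0$ in $H^2$. The same holds for $[T',I'_\varepsilon]v$ in a chart. On functions supported in a fixed compact set, these commutators are uniformly bounded operators in $H^2$.*

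*Proof.* Friedrichs' lemma [11] states that, for Lipschitz $b$, the operators $[T,I_\varepsilon]$ are uniformly bounded in $L^2$ and tend to zero strongly. We have

$$\partial_{kl}[T,I_\varepsilon]v=[T,I_\varepsilon]\partial_{kl}v+[\partial_kb,I_\varepsilon]\cdot\nabla\partial_lv+[\partial_lb,I_\varepsilon]\cdot\nabla\partial_kv+[\partial_{kl}b,I_\varepsilon]\cdot\nabla v .$$

Each of the last three terms is a difference of two products. Both are bounded in $L^2$ by $C\|v\|_{H^2}$ and have the same limit, because $Db\in L^\infty$, $D^2b\in L^p$ and $\nabla v\in L^{2p/(p-2)}$. For $T'$ we apply Friedrichs' lemma on each slice $x_N=\text{const}$ and use dominated convergence. □

We call $z$ a *regular direction* if $z=z'+z''$, where the two parts satisfy the following.

(i) $z'\in Y_p$ vanishes near $K$. The function $h'=\mathcal Az'$ is bounded, $d\,h'=0$, and $\bar u+th'\in U_{ad}$ for small $t>0$.

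(ii) $z''\in W^{2,p}(\Omega)$ has compact support in $U$, and $Tz''$ is of class $C^1$ near $K$. Moreover $Tz''\le0$ near $\bar D$, $Tz''=0$ on $\bar D_+$, and $(Tz'')^2\le C\gamma$ near $\bar\Sigma$.

In that case $\mathcal Az\in C_{\bar u}$. The next result replaces the truncation argument used for finitely many constraints.

**Theorem 2** *Assume* **(A1)** *and* **(A2)**. *Let $h\in C_{\bar u}$ satisfy $\mathcal E(h)<\infty$. Then there are regular directions $z_k$ such that $z_k\to z_h$ in $H^2(\Omega)$ and $\mathcal E(\mathcal Az_k)\to\mathcal E(h)$.*

*Proof.* Write $z=z_h$. By (7) and **(A2)**, $Tz\le0$ a.e. in $D$, $Tz=0$ a.e. in $D_+$, and $Tz$ has zero trace on $\Sigma$.

*Step 1. Localization.* By the Lipschitz assumptions, we can cover $K$ with finitely many open sets $V_i\Subset U_0$ and choose kernels $j_i$, so that one of the following cases occurs for all small $\varepsilon$ and all $\xi\in\operatorname{supp}j_i$.

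(a) $\bar V_i\cap\bar\Sigma=\emptyset$. If $x\in\bar D\cap\bar V_i$, then $x+\varepsilon\xi\in D$. If $x\in\bar D_+\cap\bar V_i$, then $x+\varepsilon\xi\in D_+$.

(b) $\bar V_i\cap\bar D=\emptyset$, $\bar V_i$ lies in a chart, and $j_i$ is a kernel on $\mathbb R^{N-1}$. If $x'\in\bar\Sigma\cap\bar V_i$, then $x'+\varepsilon\xi\in\Sigma$. The weight $W=m/\partial_\nu^2\gamma$ satisfies $W(x')\le CW(x'+\varepsilon\xi)$ on $\Sigma\cap\bar V_i$.

Indeed, at a boundary point it suffices to support $j_i$ in a narrow cone around the epigraph direction, away from the vertex. The translations then increase the height above the graph. In case (b), $W$ is comparable to the $\ell$-th power of that height.

Take $\chi_i\in C_c^\infty(V_i)$, $\chi_i\ge0$, whose sum equals $1$ in an open set $U'\supset K$. Take $\theta\in C_c^\infty(U')$ equal to $1$ near $K$. The functions $v_i=\chi_iz$ and $r_i=z\,T\chi_i$ belong to $H^2$, and

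$$Tv_i-r_i=\chi_iTz,\qquad\theta\sum_ir_i=0. \tag{13}$$

We shall construct $v_{i,\varepsilon}\in C^3$ and $r_{i,\varepsilon}\in W^{2,p}$, compactly supported in $V_i$ and converging in $H^2$ to $v_i$ and $r_i$. The function $\zeta_{i,\varepsilon}=Tv_{i,\varepsilon}-r_{i,\varepsilon}$ is then of class $C^1$.

*Step 2. Case (a).* Put

$$v_{i,\varepsilon}=I_\varepsilon v_i,\qquad r_{i,\varepsilon}=TI_\varepsilon v_i-I_\varepsilon(\chi_iTz)=I_\varepsilon r_i+[T,I_\varepsilon]v_i .$$

The first expression for $r_{i,\varepsilon}$ shows that it is in $W^{2,p}$. The second one and Lemma 5 give the convergence. By the choice of the kernel, $\zeta_{i,\varepsilon}=I_\varepsilon(\chi_iTz)$ is nonpositive near $\bar D$ and vanishes on $\bar D_+$.

*Step 3. Case (b).* We work in the chart. Let $\tau v=(v,\partial_Nv)|_{x_N=0}$ denote the Cauchy data of $v$. For smooth $v$,

$$\tau T'v=\big(b'\cdot\nabla'v,\ \ b'\cdot\nabla'(\partial_Nv)+\partial_Nb'\cdot\nabla'v\big).$$

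This formula involves only $\tau v$. It extends continuously to $v\in H^2$, with values in pairs of distributions. Put $\beta=\partial_NTz$. From (13) and $Tz|_\Sigma=0$ we get

$$F:=\tau T'v_i-\tau r_i=\big(0,\ \chi_i\beta-\partial_Nb_N\,\partial_Nv_i\big)\qquad\text{on }\Sigma. \tag{14}$$

Let $\hat v_\varepsilon=I'_\varepsilon v_i$ and $\hat r_\varepsilon=I'_\varepsilon r_i+[T',I'_\varepsilon]v_i$. By Lemma 5 they converge in $H^2$ to $v_i$ and $r_i$. On the whole hyperplane,

$$\tau T'\hat v_\varepsilon-\tau\hat r_\varepsilon=I'_\varepsilon F. \tag{15}$$

This is clear when $v_i$ and $r_i$ are smooth, and follows by density in general.

Both $\tau\hat v_\varepsilon$ and $I'_\varepsilon F$ are pairs of test functions. Hence $\hat v_\varepsilon$ has the Cauchy data of a smooth function. By (15), $\hat r_\varepsilon$ then has the Cauchy data of a $W^{2,p}$ function. An $H^2$ function with compact support in $V_i$ and zero Cauchy data is a limit of elements of $C_c^\infty(V_i\setminus\{x_N=0\})$. So we can choose $v_{i,\varepsilon}$ smooth in the chart and $r_{i,\varepsilon}\in W^{2,p}$, with the same Cauchy data as $\hat v_\varepsilon$ and $\hat r_\varepsilon$ and within $H^2$-distance $\varepsilon$ of them.

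Now

$$\zeta_{i,\varepsilon}=(T'v_{i,\varepsilon}-r_{i,\varepsilon})+b_N\,\partial_Nv_{i,\varepsilon}.$$

The bracket is of class $C^1$ and has Cauchy data $I'_\varepsilon F$. By (14) and the choice of the kernel, it vanishes on a neighbourhood of $\bar\Sigma$ in the hyperplane. Thus (9) gives

$$|\zeta_{i,\varepsilon}|\le C_\varepsilon(|\rho|+|T\rho|)\le C'_\varepsilon\sqrt\gamma\qquad\text{near }\bar\Sigma .$$

Furthermore, on $\Sigma$,

$$\partial_N\zeta_{i,\varepsilon}=I'_\varepsilon(\chi_i\beta)+[\partial_Nb_N,I'_\varepsilon]\,\partial_Nv_i .$$

The commutator tends to zero in $L^2(\Sigma)$, and $W$ is bounded. The inequality for $W$ in Step 1 makes $I'_\varepsilon$ uniformly bounded in $L^2(W\,dx')$ on functions supported in a fixed compact subset of $V_i$. By density of continuous functions with compact support in $\Sigma$, we conclude that

$$\partial_N\zeta_{i,\varepsilon}\to\chi_i\beta\qquad\text{in }L^2(\Sigma,W\,dx'). \tag{16}$$

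*Step 4. Correction.* Define

$$z''_\varepsilon=\sum_iv_{i,\varepsilon}-S\Big(\theta\sum_ir_{i,\varepsilon}\Big).$$

By (13) and Lemma 2, $z''_\varepsilon\in W^{2,p}$ and $z''_\varepsilon\to\sum_iv_i$ in $H^2$. Near $K$ we have $Tz''_\varepsilon=\sum_i\zeta_{i,\varepsilon}$, so (ii) holds. By (12) and (16), $\partial_\nu Tz''_\varepsilon\to\partial_\nu Tz$ in $L^2(W\,d\sigma)$.

*Step 5. The control bounds.* The function $v_0=z-\sum_iv_i$ vanishes in $U'$. The function $h_0=\mathcal Av_0$ equals $h$ outside $U$, so it satisfies (6). Let $h_k$ be zero where $0<\operatorname{dist}(\bar u,\{u_a,u_b\})<1/k$, and the projection of $h_0$ onto $[-k,k]$ elsewhere. Then $z'_k=(1-\theta)z_{h_k}$ converges to $v_0$ in $H^2$. It satisfies (i), because $\mathcal Az'_k$ is bounded and equals $h_k$ outside $U$. We finish by taking $z_k=z'_k+z''_{1/k}$. □

## 5 Second order optimality conditions for problem (P)

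### 5.1 Necessary conditions

**Proposition 2** *Assume* **(A1)** *and* **(A2)**. *Let $z$ be a regular direction, $h=\mathcal Az$ and $\varepsilon>0$. For small $t>0$ there are feasible controls $u_t$ such that $u_t\to\bar u$ in $L^\infty(\Omega)$, $(u_t-\bar u)/t\to h$ in $L^2(\Omega)$ and*

$$\limsup_{t\to0}\frac{2}{t^2}\big(J(u_t)-J(\bar u)\big)\le\mathcal H(h)+\mathcal E(h)+\varepsilon .$$

*Proof.* With the convention $0/0=0$, define

$$\Lambda(x)=\limsup_{\tilde x\to x}\frac{(Tz(\tilde x))_+^2}{4\gamma(\tilde x)},\qquad x\in K .$$

By (ii), $\Lambda$ is bounded and upper semicontinuous, and it vanishes on $\bar D$. On $\Sigma$, Taylor's formula gives $\Lambda=|\partial_\nu Tz|^2/(2\partial_\nu^2\gamma)$. As $\bar\mu(\partial\Sigma)=0$, we have $2\int\Lambda\,d\bar\mu=\mathcal E(h)$.

Put $\hat z=\mathcal A^{-1}(f_{yy}z^2)$. By upper semicontinuity there is $\psi\in C^\infty(\bar\Omega)$ such that

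$$\Psi:=\psi-\tfrac12T\hat z-\tfrac12\nabla z\cdot M\nabla z>\Lambda\ \text{ on }K,\qquad2\int_K\Psi\,d\bar\mu\le\mathcal E(h)+\varepsilon. \tag{17}$$

Let $I_t$ have an even kernel, and define

$$w_t=tz'+I_t\big(tz''-t^2S\psi\big),\qquad u_t=\bar u+\mathcal Aw_t .$$

We have $\|I_tv\|_{W^{2,\infty}}\le Ct^{-N/p}\|v\|_{W^{2,p}}$. Hence $u_t-\bar u-th'$ is supported in $U$ and tends to zero uniformly. It follows that $u_t\in U_{ad}$ and $d\,(u_t-\bar u)=0$ for small $t$, and that $u_t\to\bar u$ in $L^\infty$. Also $w_t/t\to z$ in $W^{2,p}$.

Write $y_t=y_{u_t}$. Then $y_t\to\bar y$ uniformly, and

$$\mathcal A(y_t-\bar y-w_t)=\tfrac12f_{yy}(y_t-\bar y)^2+o\big((y_t-\bar y)^2\big).$$

This yields first $\|y_t-\bar y\|_{W^{2,p}}=O(t)$, and then

$$y_t-\bar y=w_t+\tfrac{t^2}2\hat z+o(t^2)\qquad\text{in }W^{2,p}(\Omega)\subset C^1(\bar\Omega).$$

Near $K$ we have

$$TI_tz''(x)=I_t(Tz'')(x)+\int j(\xi)\,\big(b(x)-b(x+t\xi)\big)\cdot\nabla z''(x+t\xi)\,d\xi .$$

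The functions $b$ and $Tz''$ are of class $C^1$, $\nabla z''$ is continuous, and $\int\xi\,j(\xi)\,d\xi=0$. Therefore $TI_tz''=Tz''+o(t)$. Consequently, uniformly in a neighbourhood of $K$,

$$T(y_t-\bar y)=t\,Tz-t^2\psi+\tfrac{t^2}2T\hat z+o(t^2). \tag{18}$$

In that neighbourhood,

$$g(\cdot,\nabla y_t)=-\gamma+t\,Tz-t^2\Psi+o(t^2)\le t^2\Big(\frac{(Tz)_+^2}{4\gamma}-\Psi+o(1)\Big).$$

By (17) and the compactness of $K$, this is negative in a fixed smaller neighbourhood of $K$ for small $t$. Outside it, $\gamma$ is bounded away from zero. Hence $u_t$ is feasible.

Finally, $Tz=0$ on the support of $\bar\mu$. So (8) and (18) give

$$\frac2{t^2}\big(J(u_t)-J(\bar u)\big)\to\mathcal H(h)+2\int_K\Psi\,d\bar\mu ,$$

and (17) completes the proof. □

**Theorem 3** *Let $\bar u$ be stationary and satisfy* **(A1)** *and* **(A2)**. *Suppose that, for some $\alpha\ge0$,*

$$J(u)\ge J(\bar u)+\frac\alpha2\|u-\bar u\|^2_{L^2(\Omega)} \tag{19}$$

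*for all feasible $u$ in an $L^\infty(\Omega)$-neighbourhood of $\bar u$. Then*

$$\mathcal H(h)+\mathcal E(h)\ge\alpha\|h\|^2_{L^2(\Omega)}\qquad\forall h\in C_{\bar u}.$$

*In particular, $\mathcal H+\mathcal E\ge0$ on $C_{\bar u}$ if $\bar u$ is a local solution.*

*Proof.* For regular directions this follows from Proposition 2. Theorem 2 and the continuity of $\mathcal H$ extend it to all $h\in C_{\bar u}$ with $\mathcal E(h)<\infty$. For the remaining $h$ there is nothing to prove. □

### 5.2 Sufficient conditions

**Proposition 3** *Assume* **(A1)** *and* **(A2)**. *Let $u_k$ be feasible and $t_k\downarrow0$. Suppose that $h_k=(u_k-\bar u)/t_k\rightharpoonup h$ in $L^2(\Omega)$ and $J(u_k)\le J(\bar u)+Ct_k^2$. Then $h\in C_{\bar u}$ and*

$$\liminf_{k\to\infty}\Big[\frac2{t_k^2}\big(J(u_k)-J(\bar u)\big)-\kappa\|h_k-h\|_{L^2(\Omega)}^2\Big]\ge\mathcal H(h)+\mathcal E(h). \tag{20}$$

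*Under* **(A1)** *alone, the same is true with $\mathcal E(h)$ replaced by $0$.*

*Proof.* By Lemma 1, $z_k=(y_{u_k}-\bar y)/t_k\rightharpoonup z=z_h$ in $H^2$. By Lemma 3, $\nabla z_k\to\nabla z$ in $L^2(\bar\mu)$. Feasibility means that

$$0\le s_k:=-g(\cdot,\nabla y_{u_k})=\gamma-t_kTz_k-\frac{t_k^2}2\nabla z_k\cdot M_k\nabla z_k\qquad\text{in }\bar\Omega, \tag{21}$$

where

$$M_k=2\int_0^1(1-s)\,g_{\eta\eta}(\cdot,\nabla\bar y+st_k\nabla z_k)\,ds .$$

The matrices $M_k$ are uniformly bounded and converge to $M$ in $\bar\mu$-measure. Inserting (21) in (8), we obtain

$$\frac2{t_k^2}\big(J(u_k)-J(\bar u)\big)=\frac2{t_k}\int_\Omega d\,h_k\,dx+\frac2{t_k^2}\int_Ks_k\,d\bar\mu+\mathcal H(h)+\kappa\|h_k-h\|_{L^2}^2+o(1). \tag{22}$$

The first two terms on the right are nonnegative, hence bounded. The sign conditions in (6) pass to weak limits, and $\int d\,h=0$, so (6) holds. By (21),

$$\|Tz_k\|_{L^1(\bar\mu)}=O(t_k), \tag{23}$$

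and $Tz_k\le Ct_k|\nabla z_k|^2$ on $K$. This gives (7) and proves the last assertion of the proposition.

It remains to show that

$$\liminf_{k\to\infty}\frac2{t_k^2}\int_\Sigma s_k\,m\,d\sigma\ge\mathcal E(h). \tag{24}$$

Pass to a subsequence that realizes the lower limit. Since $m$ is continuous and positive, we may assume that $t_k^{-2}s_k\,d\sigma$ converges locally weakly to a Radon measure on $\Sigma$. The integral of $2m$ against this measure is at most the left side of (24). So it suffices to bound the density of this measure from below by $|\partial_\nu Tz|^2/(2\partial_\nu^2\gamma)$.

We do this in a chart around a point of $\Sigma$. Let $\pi$ be the limit of $t_k^{-2}s_k(x',0)\,dx'$, and let $\beta=\partial_NTz$. Weak convergence in $H^2$ implies

$$\nabla z_k(\cdot,\varepsilon_k)\to\nabla z(\cdot,0)\ \text{ in }L^2_{loc}\qquad\text{whenever }\varepsilon_k\to0. \tag{25}$$

Fix $\xi\in\mathbb R$ and a test function $\psi=\psi(x')\ge0$ supported in $\Sigma$. Because $b_N(x',0)=0$, an integration by parts gives

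$$\begin{aligned}\int\psi\,\frac{Tz_k(x',t_k\xi)-Tz_k(x',0)}{t_k}\,dx'={}&\int\psi\,\frac{b(x',t_k\xi)-b(x',0)}{t_k}\cdot\nabla z_k(x',t_k\xi)\,dx'\\&-\int\operatorname{div}'\big(\psi\,b'(\cdot,0)\big)\,\frac{z_k(x',t_k\xi)-z_k(x',0)}{t_k}\,dx'.\end{aligned}$$

By (25) and (12), this tends to $\xi\langle\beta,\psi\rangle$. Also by (25), the terms $\nabla z_k\cdot M_k\nabla z_k$ of (21) have the same limit in $L^1_{loc}$ at the two heights $0$ and $t_k\xi$. Finally, $t_k^{-2}\gamma(x',t_k\xi)\to\frac12\xi^2\partial_N^2\gamma(x',0)$ locally uniformly.

Passing to the limit in $t_k^{-2}\int\psi\,s_k(x',t_k\xi)\,dx'\ge0$, we get

$$\pi+\tfrac12\xi^2\,\partial_N^2\gamma-\xi\beta\ge0\qquad\forall\xi\in\mathbb R$$

in the sense of distributions. Therefore $\beta$ is a Radon measure. The singular parts satisfy $\pi_s\ge\xi\beta_s$ for every $\xi$, so $\beta_s=0$. Taking the supremum over rational $\xi$ shows that the density of $\pi$ is at least $\beta^2/(2\partial_N^2\gamma)$. This proves (24), and (20) follows from (22). □

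**Theorem 4** *Let $\bar u$ be stationary and satisfy* **(A1)** *and* **(A2)**. *Suppose that*

$$\mathcal H(h)+\mathcal E(h)>0\qquad\forall h\in C_{\bar u}\setminus\{0\}. \tag{26}$$

*Then there are $\alpha>0$ and $\varepsilon>0$ such that* (19) *holds for all feasible $u$ with $\|u-\bar u\|_{L^2(\Omega)}\le\varepsilon$. If $\mathcal H>0$ on $C_{\bar u}\setminus\{0\}$, the conclusion holds without* **(A2)**.

*Proof.* Otherwise there are feasible $u_k$ with $t_k=\|u_k-\bar u\|_{L^2}\downarrow0$ and $J(u_k)<J(\bar u)+t_k^2/k$. We may assume that $h_k=(u_k-\bar u)/t_k\rightharpoonup h$. By Proposition 3, $h\in C_{\bar u}$ and

$$\mathcal H(h)+\mathcal E(h)+\kappa\limsup_{k\to\infty}\|h_k-h\|^2_{L^2}\le0 .$$

Then (26) gives $h=0$. Since $\|h_k\|_{L^2}=1$, it follows that $\kappa\le0$, a contradiction. The last assertion is proved in the same way, with $\mathcal E$ omitted. □

### 5.3 Characterization of quadratic growth

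Theorems 3 and 4 together give our main result.

**Theorem 5** *Let $\bar u$ be a stationary control of* **(P)** *satisfying* **(A1)** *and* **(A2)**. *The following statements are equivalent.*

1. *Inequality* (19) *holds with some $\alpha>0$ for all feasible controls in an $L^\infty(\Omega)$-neighbourhood of $\bar u$.*
2. *Inequality* (19) *holds with some $\alpha>0$ for all feasible controls in an $L^2(\Omega)$-neighbourhood of $\bar u$.*
3. *For every $h\in C_{\bar u}\setminus\{0\}$,*

$$\int_\Omega\big[(L_{yy}+\bar\varphi f_{yy})z_h^2+\kappa h^2\big]dx+\int_K\nabla z_h\cdot M\nabla z_h\,d\bar\mu+\int_\Sigma\frac{|\partial_\nu Tz_h|^2}{\partial_\nu^2\gamma}\,d\bar\mu>0,$$

*where the last integral is understood as in* (11).

The same form governs the dependence of the optimal control on the data.

**Corollary 1** *Let the hypotheses of Theorem 4, including* **(A2)**, *hold, and let $e\in L^2(\Omega)$. For $t>0$, suppose that $u_t$ minimizes $J_t(u)=J(u)+t\int_\Omega e\,y_u\,dx$ among the feasible controls in the ball given by that theorem. Then $(u_t-\bar u)/t$ is relatively compact in $L^2(\Omega)$ as $t\to0$, and each cluster point minimizes*

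$$Q(h)=\tfrac12\big(\mathcal H(h)+\mathcal E(h)\big)+\int_\Omega e\,z_h\,dx$$

*over $C_{\bar u}$. If $C_{\bar u}$ is a linear space, the minimizer is unique and $(u_t-\bar u)/t$ converges to it.*

*Proof.* We have

$$\tfrac\alpha2\|u_t-\bar u\|_{L^2}^2\le J(u_t)-J(\bar u)\le Ct\|u_t-\bar u\|_{L^2}.$$

So $h_t=(u_t-\bar u)/t$ is bounded, and Proposition 3 applies to every sequence $h_{t_k}\rightharpoonup h$. On the other hand, Proposition 2 and Theorem 2 give

$$\limsup_{t\to0}\,t^{-2}\big(J_t(u_t)-J_t(\bar u)\big)\le\inf_{C_{\bar u}}Q .$$

Hence $Q(h)+\frac\kappa2\limsup\|h_{t_k}-h\|^2_{L^2}\le\inf_{C_{\bar u}}Q$, which proves the first two claims. If $C_{\bar u}$ is a linear space, (26) makes $Q$ strictly convex on its domain. □

## 6 Two examples

In both examples $\Omega$ is a large disc in $\mathbb R^2$, $A=-\Delta$, $f=-y$, $\kappa=1$, there are no control bounds, and

$$g(x,\eta)=\tfrac12(|\eta|^2-1)-\gamma_0(x).$$

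We prescribe a compactly supported $\bar y$ and a measure $\bar\mu$. Then we set $\bar u=\mathcal A\bar y$, $\bar\varphi=-\bar u$ and

$$L(x,y)=e(x)\,y-\tfrac12c(x)\,(y-\bar y(x))^2,\qquad e=\operatorname{div}(\bar\mu\nabla\bar y)-\mathcal A^2\bar y .$$

If $e$ is bounded, (2) and (3) hold for every $c\in C_c^\infty(\Omega)$. In both cases $V=\{z_h:h\in C_{\bar u}\}$ will be a closed subspace of $H^2(\Omega)$ that does not depend on $c$. We regard $\mathcal H$ and $\mathcal E$ as functions of $z\in V$. Then

$$\mathcal H=a(z)-\int_\Omega cz^2\,dx,\qquad a(z)=\int_\Omega(\mathcal Az)^2dx+\int_K|\nabla z|^2d\bar\mu ,$$

and $a^{1/2}$ is an equivalent Hilbert norm on $V$.

**Lemma 6** *Let $E:V\to[0,+\infty]$ be weakly lower semicontinuous and homogeneous of degree two. Suppose that its zeros lie in a proper closed subspace $V_0$. Then $c\in C_c^\infty(\Omega)$ can be chosen so that $\mathcal H+E>0$ on $V\setminus\{0\}$, while $\mathcal H$ takes a negative value on $V$.*

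*Proof.* Let $k_x$ represent evaluation at $x\in\Omega$ in the Hilbert space $(V,a)$. These elements span a dense subspace, so $k_{x_0}\notin V_0$ for some $x_0$. Put

$$\alpha_1=\max\{z(x_0)^2:a(z)\le1\},\qquad\alpha_0=\max\{z(x_0)^2:a(z)+E(z)\le1\}.$$

Both maxima exist by weak compactness. The first is attained only at the multiples of $k_{x_0}$ with $a=1$, and there $E>0$. Thus $\alpha_0<\alpha_1$.

If $c_\varepsilon$ is a mollifier centred at $x_0$, then $|\int c_\varepsilon z^2-z(x_0)^2|\le C\varepsilon^{1/2}a(z)$. It suffices to take $c=2c_\varepsilon/(\alpha_0+\alpha_1)$ with $\varepsilon$ small. □

**Example 1** *(The term $\mathcal E$ cannot be omitted, even for the constraint $|\nabla y|\le1$.)*

Let $\gamma_0=0$. Take $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(s)=s$ on $[-1,1]$ and $|\Phi'|<1$ elsewhere. Take $\Theta\in C_c^\infty(\mathbb R)$ with $\Theta(0)=1$, $\Theta''(0)<0$ and $0\le\Theta<1$ away from $0$. After a dilation of $\Theta$ we have $\|\Phi\|_{L^\infty}^2\Theta'^2\le\frac12(1-\Theta^2)$. Define

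$$m(x_1)=\varepsilon(1-x_1^2)_+^6,\qquad\bar y=\Big(\Phi(x_1)+\tfrac1{12}m'(x_1)|x_2|^3\Big)\Theta(x_2).$$

The gradient of the term containing $m'$ is bounded by $C\varepsilon(1-\Theta^2)$. For small $\varepsilon$, therefore,

$$2\gamma=1-|\nabla\bar y|^2\ge(1-\Phi'^2)\,\Theta^2+\tfrac14(1-\Theta^2).$$

Hence $K=\bar\Sigma=[-1,1]\times\{0\}$.

Let $\bar\mu=m\,d\sigma$. Then $\operatorname{div}(\bar\mu\nabla\bar y)=m'\,d\sigma$, and $\mathcal A^2\bar y$ differs from this measure by a bounded function. So $e$ is bounded. The function $\bar\varphi$ is Lipschitz. Also $\gamma\in C^2$, because the term $x_2|x_2|$ in $\partial_2\bar y$ enters $\gamma$ only multiplied by a further factor $x_2$. Thus **(A1)** and **(A2)** hold with $\vartheta=x_1$, $\rho=x_2$ and $\ell=6$.

The functional $\mathcal E$ is weakly lower semicontinuous on $V$, since it equals

$$\sup_{\psi\in C_c^\infty(\Sigma)}\Big\{2\langle\partial_\nu Tz,\psi\rangle-\int_\Sigma\psi^2\,\frac{\partial_\nu^2\gamma}{m}\,d\sigma\Big\}.$$

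Its zeros form the closed subspace $\{\partial_\nu Tz=0\}$. To see that this subspace is proper, let $z=x_2\psi(x_1)$ near $K$, with $0\ne\psi\in C_c^\infty(-1,1)$. Then $z\in V$ and $\partial_\nu Tz=\psi'+\psi\,\partial_2^2\bar y\not\equiv0$.

By Lemma 6 and Theorem 4, for a suitable $c$ the control $\bar u$ is a local solution with quadratic growth. Yet $\mathcal H$ is negative in some critical direction.

**Example 2** *(The Lipschitz assumption on $D$ cannot be omitted, even when all the data, the state and the multiplier are of class $C^\infty$.)*

For $n\ge1$ and $1\le i\le2^n$, consider the open axis-parallel squares of side $2^{-n-3}$ centred at $(p_{ni},\pm2^{-n})$, where $p_{ni}=(i-\frac12)2^{-n}$. Let $D$ be their union and $K=\bar D$. Then $K$ contains $[0,1]\times\{0\}$, and $\partial D$ is Lebesgue-null.

Let $\bar\mu=m\,dx$, with $m\ge0$ smooth and positive exactly on $D$. Let $m_n>0$ be a lower bound for $m$ on the concentric half-size squares of generation $n$. The function

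$$\omega(t)=\inf_{n\ge1}\big(2^{-n/2}+2^nt/m_n\big)$$

is an increasing homeomorphism of $[0,\infty)$, and $\omega(t)\ge c_1t$ for some $c_1>0$. Choose $\gamma_0$ smooth, positive outside $K$, and such that

$$0\le\gamma_0\le\big[\omega^{-1}\big(\operatorname{dist}(\cdot,K)^2\big)\big]^2 .$$

Take $\bar y\in C_c^\infty(\Omega)$ with $|\nabla\bar y|\le1$ and $\bar y=x_1$ on $[-2,2]^2$. Then the active set is $K$, **(A1)** holds, and $T=\partial_1$ near $K$.

Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$, and put

$$P_z(s)=\int_0^1\psi\,\partial_1z(x_1,s)\,dx_1=-\int_0^1\psi'\,z(x_1,s)\,dx_1 .$$

The mapping $z\mapsto P_z$ is continuous from $H^2(\Omega)$ to $H^2(-1,1)$, hence compact into $C^1[-1,1]$. We claim that every limit $z=z_h$ occurring in Proposition 3 satisfies $P_z'(0)=0$.

Let $z_k$ be as in the proof of that proposition. Apply the $L^1$ trace and Poincaré inequalities to $\partial_1z_k$ in the rectangles $((i-1)2^{-n},i2^{-n})\times(0,2^{1-n})$. Each of them contains a square of generation $n$. Summing over $i$ and using (23), we get

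$$\int_0^1|\partial_1z_k(x_1,0)|\,dx_1\le C\,2^{-n/2}\|z_k\|_{H^2}+C\,2^nt_k/m_n\qquad\forall n\ge1 .$$

So $|P_{z_k}(0)|\le C\omega(t_k)$. Let $\delta_k=\omega(t_k)^{1/2}$. On $[0,1]\times\{\pm\delta_k\}$ we have $\gamma\le t_k^2$, and (21) gives $\partial_1z_k\le t_k$ there. Hence

$$\pm P'_z(0)=\lim_{k\to\infty}\frac{P_{z_k}(\pm\delta_k)-P_{z_k}(0)}{\delta_k}\le\lim_{k\to\infty}\frac{t_k+C\omega(t_k)}{\omega(t_k)^{1/2}}=0,$$

which proves the claim.

This condition does not hold on all of $V$. Let $\chi_{ni}^\pm$ be scaled copies of one cut-off function, equal to $1$ on the squares of $D$ and supported in the doubled squares. The doubled squares are disjoint. Let $z^*$ have compact support in $\Omega$ and equal

$$x_1x_2-\sum_{n,i,\pm}\chi_{ni}^\pm\,(x_1-p_{ni})\,x_2$$

near $K$. The summands have uniformly bounded Hessians, so we may take $z^*\in W^{2,\infty}(\Omega)$. On each square $z^*=p_{ni}x_2$, so $z^*\in V$. However, $\partial_2z^*(x_1,0)=x_1$ for $0\le x_1\le1$, and therefore $P'_{z^*}(0)=1$.

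Apply Lemma 6 with $E(z)=0$ if $P'_z(0)=0$ and $E(z)=+\infty$ otherwise. By the claim, the proof of Theorem 4 shows that $\bar u$ has quadratic growth. But $\mathcal H$ is negative at some element of $C_{\bar u}$. Thus Theorems 3 and 5 fail, with $\Sigma=\emptyset$ and $D_+=D$, if $D$ is only required to be open with a Lebesgue-null boundary.
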